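# Nonlinear overtones for drift-diffusion on metric graphs: parameter identification from a single decaying mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed solvers recover the edge velocities and the initial state of a nonlinear drift-diffusion equation on a metric graph by fitting sensor data. The observer does not choose the flow that produces these data, so we ask which flows are informative. For constant boundary rates, arbitrary edge lengths and almost every choice of velocities, we show that all flows are informative except the stationary one. The density at one point, over an arbitrarily short time, determines the velocities and the state. Among generic networks it also determines the graph, the lengths and the rates. We make no assumption on which modes are excited: one eigenvalue, together with the overtones that the nonlinearity generates from it, already determines the network. The linearized equation has no such property. The proof combines the Hopf–Cole transformation, the irreducibility of a secular polynomial and Ax's transcendence theorem.

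## 1. Introduction

Transport along roads, pipes and cellular filaments is often described by differential equations on metric graphs (Berkolaiko & Kuchment, 2013). Blechschmidt et al. (2025) solve a nonlinear drift-diffusion model of this kind by coupling learned edge operators. They also treat an inverse problem numerically. With a sensor at the midpoint of every edge of an equilateral graph, they recover the edge velocities and the initial state together.

This raises the question of which flows carry enough information for such a recovery. A theorem for generic initial states would not settle it. The computation searches a space spanned by ten Gaussians per edge, and such a space could lie entirely in the exceptional set. In the worst case, the flow excites only one mode.

Known results on passive measurements avoid this case. The classical theorem of Suzuki & Murayama (1980) requires an initial state that excites every mode. Feizmohammadi (2025) removes this requirement for linear convection-diffusion on an interval. He assumes that the drift is known on more than half of the interval, and imposes a support condition that forces a positive proportion of the modes to be excited. In three dimensions, Liu & Wu (2027) use order or structure conditions. On graphs, Gutkin & Smilansky (2001) use the whole spectrum and rationally independent lengths. Nonlinearity is known to help when the observer controls the sources (Kurylev et al., 2018), for example through higher harmonics (Kaltenbacher & Rundell, 2024). In that active setting, Avdonin et al. (2026) determine a semilinear wave equation on a tree from the Dirichlet-to-Neumann map at all but one leaf.

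In this paper we show that one mode is enough. A mode $e^{-\lambda t}$ generates overtones $e^{-k\lambda t}$, and the $k$-th overtone crosses the edge $e$ with a factor $\exp(-\ell_e\sqrt{c_e-k\lambda})$, where $c_e$ is a constant of the edge. By a theorem of Ax (1971), these factors behave like independent variables. Equality of two measured numbers thus becomes an identity of rational functions, whose denominators encode the network.

Several of our tools come from elsewhere. The long-time expansion is of the type introduced by Foias & Saut (1987), and the scattering formalism follows Kottos & Smilansky (1999). For the Laplacian, irreducibility of secular polynomials is due to Kurasov and Sarnak (see Kurasov, 2024), who applied it to the arithmetic of the spectrum. Alon (2022) used it to study generic eigenfunctions and common spectra. Our counts of transcendence degrees follow the predimension method as presented by Kirby (2010). The final reconstruction resembles leaf peeling (Avdonin & Kurasov, 2008).

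We prove three main results.

- For generic velocities, the record of **every** non-stationary flow at one sensor determines the network and the flow (Theorem 2.2). Cycles and equal lengths are allowed. If the graph, lengths and rates are known, the competing velocities are unrestricted.
- Any single eigenvalue and its overtones determine a generic network (Theorem 5.1).
- For a finite-dimensional ansatz, one more time sample than there are unknowns gives uniqueness up to symmetry, with Hölder stability (Corollary 5.4).

## 2. Drift-diffusion equations on metric graphs

A *network* $\mathcal N$ consists of the following data.

- A finite connected directed graph $(\mathcal V,\mathcal E)$ with $n\ge3$ edges, no loops, and at most one edge between any two vertices. Vertices of degree one are *exterior*, and the others are *interior*. An exterior vertex is an inflow vertex if it is the origin of its edge, and an outflow vertex otherwise. We assume that both kinds occur.
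- Lengths $\ell_e>0$ and velocities $\nu_e>0$ for the edges, and constant rates $\gamma_v>0$ for the exterior vertices.
- A sensor edge $e_*$, with midpoint $x_*$.

An isomorphism of networks is an isomorphism of directed graphs that preserves these data. We write $\Gamma$ for the metric graph and $\mathcal E_v$ for the set of edges at $v$. We put $\sigma_{e,v}=1$ if $v$ is the origin of $e$, and $\sigma_{e,v}=-1$ if it is the terminal vertex. Functions in $H^1(\Gamma)$ are continuous at the vertices.

The diffusion constant is taken as known and scaled to one. With $f(\rho)=\rho(1-\rho)$, the model is

$$\partial_t\rho_e+\partial_xJ_e=0,\qquad J_e=-\partial_x\rho_e+\nu_ef(\rho_e).\tag{1}$$

At interior vertices,

$$\rho\text{ is continuous},\qquad \sum_{e\in\mathcal E_v}\sigma_{e,v}J_e(v)=0,\tag{2}$$

and at exterior vertices,

$$J=\gamma_v(1-\rho)\ \text{ (inflow)},\qquad J=\gamma_v\rho\ \text{ (outflow)}.\tag{3}$$

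A *flow* is a weak solution for $t\ge0$ with values in $[0,1]$.

To describe the exceptional velocities, call a derivation $D$ of the field $\mathbb C$ an *E-derivation* if $De^z=e^zDz$ for all $z$. For $\Omega\subset\mathbb C$, let $\operatorname{cl}(\Omega)$ be the common kernel of all E-derivations that vanish on $\Omega$. It is an algebraically closed field, stable under $\exp$.

**Definition 2.1.** A network is *generic* if no $\nu_e$ lies in the closure of the lengths, the rates and the other velocities. Equivalently, there are E-derivations $D_e$ that vanish on $\mathcal C:=\operatorname{cl}(\ell,\gamma)$ and satisfy $D_e\nu_{e'}=\delta_{ee'}$.

By Kirby (2010, Theorem 1.1), the elements of $\operatorname{cl}(\Omega)$ are the coordinates of nonsingular solutions of square systems of exponential polynomial equations with parameters in $\Omega$. By the implicit function theorem, the non-generic $\nu$ therefore lie in countably many local analytic hypersurfaces. So **for every graph and all lengths and rates, almost every $\nu$ is generic.**

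**Theorem 2.2.** *Let $\rho$ be a non-stationary flow on a generic network $\mathcal N$. Let $\tilde\rho$ be a flow on a network $\tilde{\mathcal N}$ such that*
$$\rho(t,x_*)=\tilde\rho(t,\tilde x_*)$$
*on a nonempty open time interval. Assume one of the following:*

*(A) $\tilde{\mathcal N}$ is generic.*

*(B) $\tilde{\mathcal N}$ has at most $n$ edges, and its lengths and rates occur among those of $\mathcal N$. Its velocities are arbitrary.*

*Then there is an isomorphism $\mathcal N\to\tilde{\mathcal N}$ that carries $\rho(t)$ to $\tilde\rho(t)$ for all $t\ge0$.*

**Remark 2.3.** None of the following features can simply be dropped.

1. *Non-stationarity.* A stationary record is one number, which cannot determine $n$ velocities.
2. *Nonlinearity.* For the linearized equation, a single mode gives the record $\bar\rho(x_*)+\alpha e^{-\lambda t}$, with $\bar\rho$ stationary and $\alpha$ free. This imposes only two conditions on $\nu$.
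3. *Genericity.* Join an inflow edge to an outflow edge at $v$, and attach a directed triangle at $v$. Take $\ell_e=\nu_e=1$ and rates $\frac12$. Put $\rho=\frac12$ on the first two edges. On the triangle take any $3$-periodic solution with $\rho(t,-x)=1-\rho(t,x)$, where $x=0$ at $v$. All these flows give the same record on the inflow edge.
4. *A condition on $\tilde{\mathcal N}$.* If the graph has a cycle, every flow lifts to a connected double cover with the same record.

We need some facts about the forward problem. Define operators with values in $H^1(\Gamma)^*$ by
$$\langle Aw,\psi\rangle=\int_\Gamma w'\psi'+\sum_{v\text{ exterior}}\gamma_vw(v)\psi(v),\qquad \langle Bu,\psi\rangle=\int_\Gamma u\psi'.$$
The next proposition is proved in Appendix A.

**Proposition 2.4.** *The following hold for all $\nu\in[0,\infty)^n$.*

*(a) Every measurable initial state with values in $[0,1]$ defines a unique flow. It is real analytic in $t>0$ with values in $C(\Gamma)$. For initial states in $H^1(\Gamma)$, it is jointly analytic in $t$, $\nu$ and the state.*

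*(b) There is a unique stationary flow $\bar\rho$. It satisfies $0<\bar\rho<1$ and is real analytic in $\nu$.*

*(c) The linearization $\mathcal Lw=Aw-B(\nu f'(\bar\rho)w)$ has discrete spectrum in $\operatorname{Re}\mu>0$. It has $o(R)$ eigenvalues of real part at most $R$, counted with algebraic multiplicity.*

*(d) Every flow has a unique asymptotic expansion in $C(\Gamma)$,*
$$\rho(t)-\bar\rho\sim\sum_\mu w_\mu(t)e^{-\mu t}\qquad(t\to\infty).\tag{4}$$
*Here $\mu$ runs over the nonempty finite sums of eigenvalues. The $w_\mu$ are $H^1(\Gamma)$-valued polynomials in $t$, and*
$$(\partial_t+\mathcal L-\mu)w_\mu=-B\Big(\nu\sum_{\mu'+\mu''=\mu}w_{\mu'}w_{\mu''}\Big).\tag{5}$$

*(e) Two flows with the same expansion coincide.*

A series that satisfies (5) is called a *formal solution*. Suppose $\mu$ has least real part among the exponents that occur in a formal solution, or in the difference of two. Then (5) shows that the leading coefficient in $t$ of the corresponding polynomial is an eigenfunction for $\mu$.

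## 3. Exact edge models

The stationary flux $\bar J_e$ is constant on each edge. Set
$$p=\nu_e(\bar\rho-\tfrac12),\qquad c_e=\tfrac14\nu_e^2-\nu_e\bar J_e,\qquad \phi=\exp\int_0^xp,\qquad q_{e,v}=\sigma_{e,v}p_e(v).$$
Then
$$p'=c_e-p^2,\qquad\phi''=c_e\phi.\tag{6}$$

A formal solution $w$ has flux $j=-w'-2pw-\nu w^2$. Define $h$ by integrating $\partial_th=-j$ term by term, without a constant term. Then $h'=w$ and $\partial_th=h''+2ph'+\nu h'^2$. The Hopf–Cole variable $g=(e^{\nu h}-1)/\nu$ is a series of the same type, and it satisfies
$$\partial_t(\phi g)=(\phi g)''-c_e\phi g,\qquad g'=(1+\nu_eg)w.\tag{7}$$
The conditions at an interior vertex become
$$\sum_{e\in\mathcal E_v}\frac{\sigma_{e,v}}{\nu_e}\log\big(1+\nu_eg_e(v)\big)=0,\qquad g_e'(v)=\big(1+\nu_eg_e(v)\big)w(v).\tag{8}$$
At an exterior vertex we obtain
$$\sigma_{e,v}\,\partial_tg=\gamma_vg'.\tag{9}$$
The equations for $g$ are thus linear except at the interior vertices.

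This has a first consequence for arbitrary networks. We write $\operatorname{td}$ for transcendence degree.

**Lemma 3.1.** *The field $\mathcal C'=\operatorname{cl}(\ell,\gamma,\nu)$ contains all $\bar J_e$, all $\bar\rho(v)$ and all eigenvalues. For any flow, the coefficients of the polynomials $w_\mu(t,x_*)$ with $\operatorname{Re}\mu\le R$ have transcendence degree $o(R)$ over $\mathcal C'$.*

*Proof.* The first assertion is shown in Appendix B.1. By (7), the polynomial $\phi g_\mu$ solves
$$(\phi g_\mu)''=(c_e-\mu+\partial_t)\,\phi g_\mu,$$
where $\partial_t$ acts nilpotently. Its Cauchy data at $\ell_e/2$ and $\ell_e$ are therefore $\mathcal C'$-linear functions of those at $0$.

The coefficient of $e^{-\mu t}$ in (8)–(9) is a finite linear system over $\mathcal C'$ for these data. Its right-hand side is polynomial in the data of exponents with smaller real part. Elements of its kernel give solutions $w_\mu(t)e^{-\mu t}$ of the linearized equation. So each exponent raises the transcendence degree by at most its algebraic multiplicity as an eigenvalue. Now apply Proposition 2.4(c). ∎

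Next consider a term $g_\mu(x)e^{-\mu t}$ whose coefficient does not depend on $t$. Assume $\mu\ne0$ and $\mu\ne c_e$ for all $e$. Choose square roots and put
$$\kappa_e=\sqrt{c_e-\mu},\qquad X_e(\mu)=e^{-\ell_e\kappa_e}.$$
At each end $v$ of an edge $e$, define incoming and outgoing amplitudes $a_{e,v}$ and $b_{e,v}$ by
$$\sigma_{e,v}g_\mu(x)=\frac{\phi(v)}{\phi(x)}\Big(a_{e,v}e^{\kappa_e|x-v|}+b_{e,v}e^{-\kappa_e|x-v|}\Big).$$
At $v$, with indices omitted, this gives
$$\sigma g_\mu=a+b,\qquad g_\mu'=(\kappa-q)a-(\kappa+q)b.\tag{10}$$
Comparing the two ends $v,v'$ gives $a_{e,v'}=-X_e\,b_{e,v}\,\phi_e(v)/\phi_e(v')$. We write these $2n$ equations as $a=T(X)b$.

At the sensor,
$$g_\mu'(x_*)=X_{e_*}^{-1/2}\,\xi_\mu^\top a,\tag{11}$$
where $X_e^{1/2}=e^{-\ell_e\kappa_e/2}$. The vector $\xi_\mu$ has the entries $(\kappa_{e_*}-\sigma_{e_*,v}\,p(x_*))\,\phi(v)/\phi(x_*)$ at the two ends of $e_*$, and zeros elsewhere. It is nonzero because $\kappa_{e_*}\neq0$.

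## 4. Coupling the edges

Insert (10) into the coefficient of $e^{-\mu t}$ in (8)–(9). At each vertex this gives a linear system for the outgoing amplitudes and, at an interior vertex, for $w_\mu(v)$. Up to a nonzero constant, its determinant is
$$P_v=\sum_{e\in\mathcal E_v}\ \prod_{e'\in\mathcal E_v\setminus\{e\}}(\kappa_{e'}+q_{e',v})$$
at an interior vertex, and
$$P_v=\kappa_e+q_{e,v}-\frac\mu{\gamma_v}=\frac1{\gamma_v}\Big(\kappa_e+\frac{\nu_e}2\Big)\Big(\kappa_e+\gamma_v-\frac{\nu_e}2\Big)\tag{12}$$
at an exterior vertex. The factorization follows from (3).

If all $P_v\ne0$, we obtain
$$b=Sa+s.\tag{13}$$
The source $s$ is polynomial in the vertex values of terms with smaller real part. The matrix $S$ has one block for each vertex. The diagonal entries of a block are
$$r_{e,v}=-\frac{P_v|_{\kappa_e\to-\kappa_e}}{P_v},$$
and its off-diagonal $(e,e')$ entry is $-2\kappa_{e'}P_v^{-1}\prod_{e''\ne e,e'}(\kappa_{e''}+q_{e'',v})$.

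Eigenfunctions correspond to nonzero solutions with $s=0$, through $w_\mu=g_\mu'$. Thus $\mu$ is an eigenvalue exactly when the *secular polynomial*
$$\Delta_\mu(X)=\det\big(I-S\,T(X)\big)$$
vanishes at $X(\mu)$. Note that $\Delta_\mu(0)=1$.

We record three facts about an interior vertex $v$.

**(V1)** For $s=0$, the map from $(a_{e,v})_e$ to $\big((\sigma_{e,v}g_{\mu,e}(v))_e,\,w_\mu(v)\big)$ is a bijection onto $\{G:\sum_eG_e=0\}\times\mathbb C$. Indeed, (10) can be solved for $a$ and $b$.

**(V2)** For fixed $\kappa_e$, the polynomial $P_v$ is nonzero and has degree at most one in each remaining $\kappa_{e'}$. If these are nonzero, it cannot vanish for all choices of their signs.

**(V3)** As a polynomial in $\bar\rho(v)$, $P_v$ has leading coefficient $\prod_e(\sigma_{e,v}\nu_e)\sum_e\sigma_{e,v}/\nu_e$. This is nonzero in a generic network. There, $P_v=0$ forces $\bar\rho(v)$ to be algebraic over $\mathcal C(\nu,\bar J,\mu)$.

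Call $\mu\notin\{0\}\cup\{c_e\}$ *regular* if, for every choice of signs, all $P_v$ are nonzero and all $\kappa_e+q_{e,v}$ at interior vertices are nonzero. Every entry of every block of $S$ is then nonzero. For an edge with ends $v,v'$, put $R_e=r_{e,v}r_{e,v'}$.

**Lemma 4.1.** *Let $\mu$ be regular.*

*(a) $\Delta_\mu$ is irreducible over $\mathbb C$ and has degree two in each variable. Its restriction to the $X_e$-axis is $1-R_eX_e^2$.*

*(b) Put $\mathsf A(X)=T\operatorname{adj}(I-ST)$. For all nonzero $\xi,s\in\mathbb C^{2n}$, the polynomial $\xi^\top\mathsf As$ is not divisible by $\Delta_\mu$.*

*Proof.* (a) The variable $X_e$ occurs in exactly two columns, each time affinely. The formula on the axis is a $2\times2$ determinant, so the degree is two.

If $e,e'$ meet at $v$, the restriction to the $(X_e,X_{e'})$-plane is
$$(1-R_eX_e^2)(1-R_{e'}X_{e'}^2)-\tau X_e^2X_{e'}^2.$$
Here $\tau\ne0$ is the product of the two transmission entries at $v$ and the reflection entries at the two far ends. As a polynomial in $X_e$, this restriction is primitive and satisfies Eisenstein's criterion at a linear factor of $1-R_{e'}X_{e'}^2$. So it is irreducible.

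Suppose $\Delta_\mu$ is a product of two factors. Restriction to the $X_e$-axis preserves the $X_e$-degree of the product, hence that of each factor. For adjacent $e,e'$, one factor is constant on their plane, so it involves neither $X_e$ nor $X_{e'}$. By connectedness, one factor is constant.

(b) A row of the adjugate indexed by an end of $e$ has degree at most one in $X_e$. The entries of $\mathsf A$ therefore have degree at most two in each variable, and they vanish at $0$. So a linear combination of them is divisible by $\Delta_\mu$ only if it is zero.

Since $\mathsf A$ is invertible over $\mathbb C(X)$, there are coordinate vectors $\xi',s'$ with $\xi^\top\mathsf As'\ne0$ and $\xi'^\top\mathsf As\ne0$. Modulo the prime $\Delta_\mu$ the adjugate has rank at most one. Hence
$$(\xi^\top\mathsf As)(\xi'^\top\mathsf As')\equiv(\xi^\top\mathsf As')(\xi'^\top\mathsf As)\not\equiv0\pmod{\Delta_\mu}.\qquad∎$$

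We use Theorem 3 of Ax (1971) in the following form. Let $\mathcal C'=\operatorname{cl}(\Omega)$, and let $y_1,\dots,y_N\in\mathbb C$ be $\mathbb Q$-linearly independent modulo $\mathcal C'$. Then
$$\operatorname{td}\big(\mathcal C'(y,e^{y})/\mathcal C'\big)\ge N+\operatorname{rank}(Dy_i),\tag{14}$$
where $D$ runs over the E-derivations that vanish on $\Omega$. In Appendix B we deduce the following.

**Proposition 4.2.** *Let $\mathcal N$ be generic, and let $F_0$ be the algebraic closure of $\mathcal C(\nu,\bar J,\bar\rho|_{\mathcal V})$.*

*(a) The matrix $(D_ec_{e'})$ is invertible. In particular, the $c_e$ are algebraically independent over $\mathcal C$.*

*(b) The velocities and the stationary densities at interior vertices are algebraically independent over $\mathcal C(\bar J)$. Moreover, $e^{\ell_e\sqrt{c_e}}\in F_0$.*

*(c) The distinct eigenvalues of $\mathcal L$ are algebraically independent over $F_0$.*

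*(d) For each eigenvalue $\lambda$, the point $X(\lambda)$ has transcendence degree $n-1$ over $F_0(\lambda)$. The numbers $X_e(k\lambda)$, $e\in\mathcal E$, $k\ge2$, are algebraically independent over $F_0(\lambda,X(\lambda))$.*

Every $\mu\notin F_0$ is regular, since the $\kappa_e$ are then transcendental over $F_0$ and generate an extension of $F_0(\mu)$ of degree $2^n$. In particular, all $k\lambda$ with $k\ge1$ are regular.

**Corollary 4.3.** *In a generic network, each eigenspace is one-dimensional. An eigenfunction $w=g'$ does not vanish at $x_*$ or at any interior vertex. No $g_e$ vanishes at an interior vertex.*

*Proof.* By Lemma 4.1(a) and Proposition 4.2(d), a polynomial over $\overline{F_0(\lambda)}$ vanishes at $X(\lambda)$ only if $\Delta_\lambda$ divides it. By Lemma 4.1(b), the adjugate is nonzero at $X(\lambda)$. So the kernel is a line, and $a$ is a multiple of a column of $\mathsf A(X(\lambda))$. The same lemma gives $\xi^\top a\neq0$ for every nonzero $\xi$ over $\overline{F_0(\lambda)}$. Apply this to (11) and (V1). ∎

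## 5. Inverse problems

Let $\lambda$ be an eigenvalue of a generic network. No $k\lambda$ with $k\ge2$ is an eigenvalue. By (5) and Corollary 4.3, there is a unique formal solution
$$w=\sum_{k\ge1}w_k(x)z^k,\qquad z=e^{-\lambda t},\qquad w_1(x_*)=1.$$
We call the numbers $m_k=w_k(x_*)$, $k\ge2$, the *overtones* of $\lambda$.

**Theorem 5.1.** *If two generic networks have a common eigenvalue with the same overtones, then they are isomorphic.*

The proof needs two lemmas. Let $\Pi$ be the finite set of all the numbers
$$\ell_e,\quad\gamma_v,\quad\nu_e,\quad\bar J_e,\quad\bar\rho(v),\quad e^{\ell_e\sqrt{c_e}},\quad\lambda,\quad X_e(\lambda).$$
Let $K_k$ be the algebraic closure of $\mathbb Q(\Pi,X(2\lambda),\dots,X(k\lambda))$. For $k\geq2$, the coordinates of $X(k\lambda)$ are algebraically independent over $K_{k-1}$.

**Lemma 5.2.** *For every $k\ge2$,*
$$m_k=\eta_k+X_{e_*}^{-1/2}\,\frac{Q_k(X)}{\Delta_{k\lambda}(X)}\qquad\text{at }X=X(k\lambda),\tag{15}$$
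*where $\eta_k\in K_{k-1}$, and $Q_k\in K_{k-1}[X]$ is not divisible by $\Delta_{k\lambda}$.*

*Proof.* Write $g=\sum g_kz^k$. The amplitudes of $g_1$ lie in $K_1$. For $k\ge2$, (13) gives $a=\mathsf As_k/\Delta_{k\lambda}$. By induction, $s_k$ has entries in $K_{k-1}$, and the amplitudes of $g_k$ lie in $K_k$.

By (7), $m_k-g_k'(x_*)\in K_{k-1}$. So (11) gives (15) with $Q_k=\xi_{k\lambda}^\top\mathsf As_k$. By Lemma 4.1(b), it remains to prove that $s_k\ne0$, or equivalently that $g_k\ne0$.

Fix an interior vertex $v$ and put $\omega_e=\nu_eg_{1,e}(v)$ for $e\in\mathcal E_v$. These numbers are nonzero, and $\sum_e\sigma_{e,v}\omega_e/\nu_e=0$. Since $\sum_e\sigma_{e,v}/\nu_e\neq0$, they are not all equal. The second equation in (8) gives
$$g_{2,e}'(v)=w_2(v)+\omega_ew_1(v).$$
As $w_1(v)\ne0$, we have $g_2\ne0$.

Now suppose $g_k\ne0$ and $g_{k+1}=0$ for some $k\ge2$. The coefficient of $z^{k+1}$ in the first equation of (8) gives
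$$\sum_e\omega_e\sigma_{e,v}\,g_{k,e}(v)\in K_{k-1}.$$
By (V1), the left side is a nonconstant affine function of $a$, with coefficients in $K_{k-1}$. By Lemma 4.1(b), it is a nonconstant rational function of $X(k\lambda)$. This contradicts algebraic independence. ∎

To compare two networks, we need to control the relations between their exponentials. For a field $F\subset\mathbb C$ and a number $y$ with $y^2\in F^*$, call $yF^*$ the *class* of $y$. We use two standard facts.

- Numbers from distinct classes are linearly independent over $F$.
- If $F$ is finitely generated over $L$, then $L^*/L^{*2}\to F^*/F^{*2}$ has finite kernel. This holds because the algebraic closure of $L$ in $F$ is finite over $L$.

**Lemma 5.3.** *Let $F$ be finitely generated over $\mathcal C'=\operatorname{cl}(\Omega)$. Let $\mathcal Y$ be a set of numbers with squares in $F^*$, with finitely many in each class. Then all but finitely many $y\in\mathcal Y$ have the following property. If $\mathcal Z\subset\mathcal Y$ is finite and $e^y$ is algebraic over $F(e^{\mathcal Z})$, then $y$ lies in the $\mathbb Q$-span of $\mathcal Z\cap yF^*$.*

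*Proof.* For finite $\mathcal Z\subset\mathcal Y$, put
$$d(\mathcal Z)=\dim_{\mathbb Q}\operatorname{span}\mathcal Z-\operatorname{td}\big(F(e^{\mathcal Z})/F\big).$$
This integer is nondecreasing in $\mathcal Z$. Linear relations split according to classes, so passing to the quotient by $\mathcal C'$ lowers the dimension by at most $|\mathcal Y\cap F|$. Hence (14) gives
$$d(\mathcal Z)\le\operatorname{td}(F/\mathcal C')+|\mathcal Y\cap F|.$$

Choose $\mathcal Y_0$ maximizing $d$, and enlarge it to contain all members of $\mathcal Y$ in the classes that it meets. Let $y\notin\mathcal Y_0$, with $e^y$ algebraic over $F(e^{\mathcal Z})$. By maximality, $y$ lies in the span of $\mathcal Z\cup\mathcal Y_0$. Splitting this relation according to classes proves the claim. ∎

*Proof of Theorem 5.1.* A tilde marks the objects of the second network.

**Step 1: matching the edges.** For $k\ge2$ put $y_{e,k}=\ell_e\sqrt{c_e-k\lambda}$. Let $\mathcal C_0=\operatorname{cl}(\emptyset)$ and $F=\mathcal C_0(\Pi,\tilde\Pi)$.

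The numbers $c_e-k\lambda$ are distinct primes of the polynomial ring $\mathcal C_0[c,\lambda]$. So only finitely many pairs of distinct $y$'s share a class, and the same holds for the $\tilde y$'s. Lemma 5.3 applies to the union of the two families. For large $k$, the class of $y_{e,k}$ contains no other $y$ and at most one $\tilde y$.

Let $\mathcal Z$ consist of all $\tilde y_{e',j}$ with $j\le k$, and all $y_{e',j}$ with $j\le k$ and $(e',j)\neq(e,k)$. The function in (15) depends on $X_e$, and $m_k=\tilde m_k\in\tilde K_k$. So $e^{y_{e,k}}$ is algebraic over $F(e^{\mathcal Z})$. For large $k$ we conclude that
$$y_{e,k}\in\mathbb Q\,\tilde y_{e',j}\qquad\text{for some }e'\text{ and some }j\le k.$$
Here $j\to\infty$ as $k\to\infty$. Exchanging the networks shows that $\tilde y_{e',j}$ is a rational multiple of some $y_{e'',i}$ with $i\le j$. This can only be $y_{e,k}$, so $j=k$.

For fixed $e$, some $e'$ occurs for infinitely many $k$. The function
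$$k\longmapsto\frac{\tilde\ell_{e'}^{\,2}(\tilde c_{e'}-k\lambda)}{\ell_e^2(c_e-k\lambda)}$$
then takes rational values at three integers. If it were nonconstant, it would be a Möbius map defined over $\mathbb Q$. Its pole $c_e/\lambda$ would be rational, contrary to Proposition 4.2. Hence $\tilde c_{e'}=c_e$ and $\tilde\ell_{e'}/\ell_e\in\mathbb Q$.

By symmetry, this defines a bijection between the edge sets. We identify them and use the same roots $\kappa_e$ for both networks.

**Step 2: comparing denominators.** Write $\ell_e=2N_e\delta_e$ and $\tilde\ell_e=2\tilde N_e\delta_e$ with positive integers $N_e,\tilde N_e$. For large $k$, Lemma 5.3 shows that the numbers
$$Z_e=\exp\big(-\delta_e\sqrt{c_e-k\lambda}\big)$$
are algebraically independent over $K_{k-1}\tilde K_{k-1}$. So $m_k=\tilde m_k$ is an identity of rational functions of $Z$.

The substitution $X_e=Z_e^{2N_e}$ is a finite map and preserves coprimality. The reduced denominators therefore agree up to a constant times a monomial. Both have constant term one, so
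$$\Delta_{k\lambda}\big((Z_e^{2N_e})_e\big)=\tilde\Delta_{k\lambda}\big((Z_e^{2\tilde N_e})_e\big).$$
Restriction to the axes gives $\ell_e=\tilde\ell_e$, and $R_e=\tilde R_e$ at $\mu=k\lambda$. The function (15) is even in $X_e^{1/2}$ exactly when $e\ne e_*$, so the sensor edges also agree.

The $c_e$ are distinct, so the curve
$$\mathcal X=\{(\mu,\kappa):\kappa_e^2=c_e-\mu\text{ for all }e\}$$
is smooth and irreducible. The rational functions $R_e$ and $\tilde R_e$ agree at infinitely many of its points. Hence they agree on $\mathcal X$.

**Step 3: finding an exterior vertex.** Call a number $\alpha$ a *total pole* of $R_e$ if, at every point of the fibre $\{\kappa_e=\alpha\}\subset\mathcal X$, all $\kappa_{e'}$ are nonzero and $R_e$ has a pole.

The two ends of $e$ share no other edge. By (V2), such a fibre contains a point where $P_v\ne0$ for each interior end $v$. So an edge with two interior ends has no total poles. If $e$ has an exterior end $u$, its total poles are zeros of $P_u$.

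Conversely, the zeros $-\nu_e/2$ and $\nu_e/2-\gamma_u$ of $P_u$ are distinct and nonzero. They are poles of $r_{e,u}$, because $P_u(\alpha)-P_u(-\alpha)=2\alpha$. On their fibres, $\mu$ lies in $\mathcal C(\nu_e,\bar J_e)$ and differs from every $c_{e'}$. By (V3) and Proposition 4.2(b), the reflection coefficient at the other end is finite and nonzero there.

The total poles are therefore exactly the two zeros of
$$\gamma_uP_u=\kappa_e^2+\gamma_u\kappa_e+\gamma_uq_{e,u}-c_e.$$
Thus $R_e$ shows whether $e$ has an exterior end $u$. If it does, $R_e$ determines $\gamma_u$ and $q_{e,u}$.

**Step 4: propagation.** Say that $u$ and $\tilde u$ *match* if they have the same incident edges, the same numbers $q_{e,u}$ and, if exterior, the same rate. Step 3 provides a matching pair.

Suppose $u$ and $\tilde u$ match. Let $v$ and $\tilde v$ be the other ends of an edge $e\in\mathcal E_u$. The Riccati equation in (6) gives $q_{e,v}=\tilde q_{e,\tilde v}$. Also $r_{e,v}=R_e/r_{e,u}=\tilde r_{e,\tilde v}$. A direct computation gives
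$$\Big(\kappa_e\frac{1-r_{e,v}}{1+r_{e,v}}-q_{e,v}\Big)^{-1}=\begin{cases}-\gamma_v/\mu,&v\text{ exterior},\\[4pt] \displaystyle\sum_{e'\in\mathcal E_v\setminus\{e\}}\frac{\kappa_{e'}-q_{e',v}}{\mu_{e'}-\mu},&v\text{ interior},\end{cases}$$
where
$$\mu_{e'}=c_{e'}-q_{e',v}^2=\nu_{e'}^2f(\bar\rho(v))-\nu_{e'}\bar J_{e'}.$$
The $\mu_{e'}$ are distinct by Proposition 4.2(b). The functions $1$ and $\kappa_{e'}$ are linearly independent over $\mathbb C(\mu)$. So the coefficients of the $\kappa_{e'}$ determine $\mathcal E_v$ and the $\mu_{e'}$. The remaining term determines the $q_{e',v}$, or $\gamma_v$. Hence $v$ and $\tilde v$ match.

By connectedness, every vertex of either graph has a match. Distinct vertices have distinct sets of incident edges. We obtain an isomorphism of undirected graphs that preserves the lengths, the rates, the sensor and all $q_{e,v}$.

**Step 5: the velocities.** Orient the second graph like the first, changing the sign of $\tilde\nu_e$ whenever an edge is reversed. Then $\tilde p=p$ on every edge. At an interior vertex both stationary densities are continuous, and $\bar\rho(v)\ne\frac12$. It follows that $\vartheta=\tilde\nu_e/\nu_e$ does not depend on $e$.

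Consequently $w/\vartheta$ is a formal solution on the second network. After normalization this gives $\tilde m_2=\vartheta m_2$. By Lemma 5.2, $m_2\notin K_1$, so $m_2\ne0$ and $\vartheta=1$. The velocities and the orientations therefore agree. ∎

*Proof of Theorem 2.2.* By analyticity, the records agree for all $t>0$, so they have the same expansion. The expansion of $\rho-\bar\rho$ is nonzero by Proposition 2.4(e).

Choose an exponent $\lambda$ of least real part, and let $d$ be the degree of $w_\lambda(t)$. The leading coefficient of $w_\lambda$ is an eigenfunction. Its value $\alpha$ at $x_*$ is nonzero by Corollary 4.3.

By Proposition 4.2(c), the only way to write $k\lambda$ as a sum of eigenvalues is $\lambda+\dots+\lambda$. Induction in (5) shows that $w_{k\lambda}$ has degree at most $kd$, and that its $t^{kd}$-coefficient is $\alpha^kw_k$. Thus
$$\text{the coefficient of }t^{kd}e^{-k\lambda t}\text{ in the record is }\alpha^km_k.\tag{16}$$

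*Case (A).* The exponents of least real part in the expansion of $\tilde\rho$ are also visible in the record. So $\lambda$ is one of them, with the same $d$ and $\alpha$. By (16) the overtones agree, and Theorem 5.1 identifies the networks.

If the two expansions differed, a difference of least real part would yield an eigenfunction that vanishes at $x_*$. This is impossible. So the flows coincide by Proposition 2.4(e).

*Case (B).* We show that $\tilde{\mathcal N}$ is generic. Let $\mathcal C'=\operatorname{cl}(\ell,\gamma,\tilde\nu)$. Lemma 3.1 for $\tilde{\mathcal N}$, together with (16), gives
$$\lambda\in\mathcal C',\qquad\operatorname{td}\big(\mathcal C'(m_2,\dots,m_k)/\mathcal C'\big)=o(k).\tag{17}$$

Suppose some $c_e\notin\mathcal C'$. Take $F=\mathcal C'(\Pi)$ and $\mathcal Y=\{y_{e',k}:c_{e'}\notin\mathcal C',\ k\ge2\}$. Each class contains finitely many of these numbers, as one sees by taking $L=\mathcal C'(c_{e'})$ for each $e'$. They are $\mathbb Q$-linearly independent, since the $c_{e'}-k\lambda$ are distinct primes of $\mathcal C[c,\lambda]$. For the remaining edges, all $X_{e'}(k\lambda)$ lie in $\mathcal C'$.

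By Lemma 5.3, for large $k$ the number $X_e(k\lambda)$ is transcendental over the field generated by $F$ and all other $X_{e'}(j\lambda)$ with $j\le k$. By (15), $m_k$ is then transcendental over $\mathcal C'(m_2,\dots,m_{k-1})$. This contradicts (17).

So all $c_e$ lie in $\mathcal C'$. A linear combination of the $D_e$ that annihilates $\tilde\nu$ therefore annihilates $c$, and it is zero by Proposition 4.2(a). Hence $(D_e\tilde\nu_{e'})$ has rank $n$. Since $\tilde{\mathcal N}$ has at most $n$ edges, this matrix is invertible. Thus $\tilde{\mathcal N}$ is generic, and case (A) applies. ∎

Because Theorem 2.2 excludes no non-stationary state, it applies to any finite-dimensional ansatz. Fix the graph, lengths, rates and sensor. Let $\beta\mapsto u_\beta\in H^1(\Gamma)$ be injective and real analytic on an open set $U\subset\mathbb R^d$, with $0\le u_\beta\le1$. For $\theta=(\nu,\beta)\in\Theta=(0,\infty)^n\times U$, let $\rho_\theta$ be the flow starting from $u_\beta$.

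**Corollary 5.4.** *Suppose $\theta_*$ has generic velocities and a non-stationary initial state. Let $\Theta_*\subset\Theta$ be the finite set of its images under the automorphisms of the fixed data. For almost every choice of $n+d+1$ times $t_i>0$, the misfit*
$$\mathcal M(\theta)=\sum_i\big|\rho_\theta(t_i,x_*)-\rho_{\theta_*}(t_i,x_*)\big|^2$$
*vanishes exactly on $\Theta_*$. On each compact subset of $\Theta$,*
$$\operatorname{dist}(\theta,\Theta_*)\le M_0\,\mathcal M(\theta)^{\delta}$$
*for some $M_0,\delta>0$.*

*Proof.* We use the dimension count of Sontag (2002). For $\theta\notin\Theta_*$, the difference of the two records is analytic in $t$ and not identically zero, by Theorem 2.2(B). Each of its zeros is a simple zero of some time derivative.

So the tuples $(\theta,t_1,\dots,t_{n+d+1})$ with $\theta\notin\Theta_*$ and zero misfit lie on countably many analytic graphs over open subsets of $\Theta$. These graphs have dimension $n+d$, so their projections to the space of times are null sets. The estimate is Łojasiewicz's inequality for the analytic function $\mathcal M$. ∎

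## 6. Conclusion

For almost every choice of velocities, the stationary flow is the only one that fails to identify the network. The information lies in the overtones created at the junctions, so it is present even when only one mode is excited.

The result has three limitations. The rates are constant, whereas Blechschmidt et al. (2025) allow them to depend on time. Genericity holds with probability one, but we cannot verify it for a prescribed velocity vector. Finally, the stability constants are not effective, so additional sensors may still matter greatly for noisy data.

## A. Proof of Proposition 2.4

Give $V=H^1(\Gamma)$ the norm defined by $A$, and put $M=\max_e\nu_e$. Then $\|B\|_{L^2\to V^*}\le1$, and the model reads
$$\partial_t\rho+A\rho=B(\nu f(\rho))+\sum_{v\text{ inflow}}\gamma_v\delta_v.$$

**Part (a).** Replace $f$ by zero outside $[0,1]$. The nonlinearity is then globally Lipschitz from $L^2$ to $V^*$, so there is a unique global weak solution. Testing with $\min(\rho,0)$ and $(\rho-1)_+$ shows that $0\le\rho\le1$.

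Let $E$ be the domain of $A^{7/8}$ in $V^*$. It is the interpolation space $[L^2,V]_{3/4}$, and it embeds in $C(\Gamma)$. Variation of constants gives $\rho(t)\in E$ for $t>0$. The original nonlinearity is a continuous polynomial map $\mathbb R^n\times E\to V^*$. For a sectorial equation with analytic nonlinearity, the solution is analytic in the initial state, the parameters and positive time (Henry, 1981, Section 3.4). This proves (a).

**Parts (b) and (c).** Fix an exterior vertex $v_0$, and let $N(r)$ count the vertices whose distance from $v_0$ lies in $(0,r]$. Define a continuous weight $\zeta=\eta(\operatorname{dist}(\cdot,v_0))$ by
$$\eta(0)=1/\gamma_{v_0},\qquad\eta'(r)=n^{-N(r)}e^{-(M+1)r}.$$
Away from finitely many concave kinks, $\zeta''+M|\zeta'|\le-\delta\zeta$ for some $\delta>0$. At each vertex other than $v_0$, the derivatives of $\zeta$ into the edges have nonpositive sum. At $v_0$ the derivative is $\gamma_{v_0}\zeta(v_0)$.

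Let $u$ solve $\partial_tu+Au=B(\beta u)$ with real $\beta$ and $|\beta|\le M$. Testing with smooth approximations of $\zeta\operatorname{sgn}u$ gives
$$\frac d{dt}\int|u|\zeta\le-\int|u|'\zeta'+\int\beta|u|\zeta'-\sum_{v\text{ exterior}}\gamma_v|u(v)|\zeta(v)\le-\delta\int|u|\zeta.$$
This applies to the difference of two flows. So there is a unique stationary flow, and it attracts all others exponentially in $L^1$. The estimate also applies to the linearized equation, so all eigenvalues have real part at least $\delta$.

The function $\bar\rho$ cannot vanish at an inflow vertex, since its derivative there would be negative. At any other zero, the minimum property and the vertex conditions force $\bar J_e=0$ on all edges through that point. Then $\bar\rho$ vanishes on those edges. By connectedness, $\bar\rho>0$. The same argument with an outflow vertex gives $\bar\rho<1$. Since $\mathcal L$ is invertible, the implicit function theorem gives analyticity in $\nu$.

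The operator $\mathcal L$ is a lower-order perturbation of $A$, and it is sectorial on $V^*$ with domain $V$. The eigenvalues of $A$ grow quadratically, so $\mathcal L^{-1}$ is of trace class. Hence $\sum|\lambda|^{-1}<\infty$, with multiplicities. Together with sectoriality, this gives the count in (c).

**Part (d).** The function $w=\rho-\bar\rho$ is bounded and decays exponentially in $L^1$, hence in $L^2$. Variation of constants gives $\|w\|_E=O(e^{-\delta't})$ for some $\delta'>0$. Moreover,
$$\partial_tw+\mathcal Lw=-B(\nu w^2).$$

Suppose $w=P+O(e^{-Rt})$ in $E$, where $P$ is an exponential polynomial and $R\ge\delta'$. Then the right side equals $-B(\nu P^2)+O(e^{-(R+\delta')t})$ in $V^*$. Subtract an exponential polynomial solution for the first term, and split off the finitely many eigenvalues of real part less than $R+\delta'$.

Variation of constants now shows that $w$ is an exponential polynomial up to $O(e^{-(R+\delta'/2)t})$. Its exponents are eigenvalues or exponents of $P^2$. Iterating from $P=0$ gives (4) and (5). Uniqueness holds because a nonzero exponential polynomial cannot decay at a faster exponential rate than its slowest term.

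**Part (e).** We first find $R_i\to\infty$ and $M_1$ such that
$$\|(\mathcal L-\mu)^{-1}(Bu_1+u_2)\|_{L^2}\le M_1\big(\|u_1\|_{L^2}+\|u_2\|_{L^2}\big)\qquad\text{for }\operatorname{Re}\mu=R_i.\tag{18}$$
Write $\mu=k^2$ with $\operatorname{Re}k>0$, and put $H=2M+1$. We have
$$\|(A-\mu)^{-1}\|_{V^*\to L^2}\le\sup_{s>0}\frac s{|s^2-k^2|}\le\frac1{|\operatorname{Im}k|}.$$
A Neumann series therefore gives the bound for $|\operatorname{Im}k|\ge H$.

For $|\operatorname{Im}k|\le H$, write the resolvent equation as $w'=-2pw-j+u_1$ and $j'=k^2w+u_2$. The variables $U^\pm=w\pm ij/k$ satisfy
$$(U^\pm)'=(\pm ik-p)U^\pm-pU^\mp+u_1\pm iu_2/k.$$
One integration by parts shows that the fundamental matrix is
$$\phi^{-1}\operatorname{diag}(e^{ikx},e^{-ikx})+O(1/|k|).$$
Up to $O(1/|k|)$, the conditions at every vertex are continuity of $w$ and $\sum_e\sigma_{e,v}j_e/k=0$. So the matrix of the boundary value problem is $\mathsf M(k)+O(1/|k|)$, where the entries of $\mathsf M$ are Laurent polynomials in the $e^{ik\ell_e}$.

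The function $\det\mathsf M$ is not identically zero. To see this, take $U^+(0)$ and $U^-(\ell_e)$ as unknowns and let $k\to i\infty$. The vertices decouple, with $\sigma j/k=-iw$ at each end, and this limiting system has only the zero solution.

Choose $k_0\in\mathbb R$ such that $\det\mathsf M$ has no zero on $k_0+i[-H,H]$. By simultaneous approximation, choose $k_i\to\infty$ with $e^{ik_i\ell_e}\to e^{ik_0\ell_e}$ for all $e$. Inside the strip, $\operatorname{Re}k^2=k_i^2$ implies $\operatorname{Re}k=k_i+o(1)$. For large $i$, the boundary matrices therefore have uniformly bounded inverses there. This proves (18) with $R_i=k_i^2$.

Now let $u$ be the difference of two flows with the same expansion. It decays faster than every exponential. It solves $\partial_tu+\mathcal Lu=B(\beta u)$ with $\|\beta(t)\|_\infty\to0$. Choose $t_0$ such that $M_1|\beta|\le\frac12$ for $t\ge t_0-1$. Let $\chi$ be a smooth cutoff that vanishes for $t\le t_0-1$ and equals one for $t\ge t_0$.

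Plancherel's theorem in time and (18) give
$$\|e^{R_it}\chi u\|_{L^2(\mathbb R\times\Gamma)}\le2M_1\|e^{R_it}\chi'u\|_{L^2(\mathbb R\times\Gamma)}=O(e^{R_it_0}).$$
Letting $i\to\infty$ shows that $u=0$ for $t>t_0$. By analyticity and continuity in $L^2$, $u=0$ for all $t\ge0$. ∎

## B. Proof of Proposition 4.2

### B.1. The chain rule

Call a holomorphic germ at $z\in\mathbb C^N$ *admissible* if it and all its partial derivatives satisfy
$$D(\Phi(z))=\sum_i\partial_i\Phi(z)\,Dz_i$$
for every E-derivation $D$. Coordinates and $\exp$ are admissible. Admissibility is preserved by field operations, composition, differentiation and the implicit function theorem. The entire functions $\cosh\sqrt z$ and $\sinh\sqrt z/\sqrt z$ are admissible everywhere. At $0$ this holds because their Taylor coefficients are rational.

Consider any network. By (6), its stationary vertex conditions are $2n$ admissible equations for the unknowns $(\bar\rho_e(0),\bar J_e)$. Their Jacobian is invertible because $0$ is not an eigenvalue. So the stationary data are admissible functions of $(\ell,\gamma,\nu)$.

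Let $\mathcal D(\mu,\nu)$ be the determinant of the linearized vertex conditions, applied to the solutions of $w'=-2pw-j$, $j'=\mu w$ with given values at the edge origins. It is entire in $\mu$ and real analytic in $\nu\in[0,\infty)^n$. Its zeros in $\mu$ are the eigenvalues. By (7), it is admissible in $(\mu,\ell,\gamma,\nu)$ for $\mu\ne0$ and positive velocities.

An eigenvalue is a simple zero of some $\partial_\mu^r\mathcal D$. The chain rule now shows that the eigenvalues and the stationary data lie in $\operatorname{cl}(\ell,\gamma,\nu)$, as claimed in Lemma 3.1.

From now on the network is generic, and we number its edges $1,\dots,n$. Repeated application of the $D_e$ gives the following principle.

**(G)** An admissible function of the velocities, with parameters in $\mathcal C$, that vanishes at $\nu$ vanishes identically near $\nu$.

### B.2. The stationary flow

**Part (a).** By (G) and analytic continuation, it suffices to show that $\det(\partial c/\partial\nu)$ is a nonzero germ at $\nu=0$.

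On the $\nu_i$-axis, $|\bar J_e|\le1/\ell_e$ for $e\ne i$, so $\bar J_i$ is bounded by (2). Hence $c_i=\nu_i(\nu_i/4-\bar J_i)$ is not identically zero on that axis. On the subspace $\nu_{i+1}=\dots=\nu_n=0$ we can therefore write $c_i=\nu_i^rh$, with $r\ge1$ and $h|_{\nu_i=0}\not\equiv0$.

Let $d_i$ be the leading $i\times i$ Jacobian minor on this subspace, with $d_0=1$. Expansion along its last row gives
$$d_i=r\,\nu_i^{r-1}\,h|_{\nu_i=0}\;d_{i-1}+O(\nu_i^r).$$
By induction, $d_n\not\equiv0$.

**Part (b).** Let $F$ be the field generated over $\mathcal C$ by $\nu$, $\bar J$, $\bar\rho|_{\mathcal V}$ and the numbers $e^{\ell_e\sqrt{c_e}}$. By (a) and (14), $\operatorname{td}(F/\mathcal C)\ge2n$.

The point $(\bar J,\bar\rho|_{\mathcal V})$ lies in the affine space $\mathcal A$ defined over $\mathcal C$ by (2)–(3). This space has dimension $n$. Indeed, each interior vertex contributes one independent condition on $\bar J$ and one free density, while the exterior densities are determined by $\bar J$.

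Each edge adds at most one to the transcendence degree over $\mathcal C(\bar J,\bar\rho|_{\mathcal V})$. If $\bar\rho$ is constant on $e$, this is because $\nu_e=\bar J_e/f(\bar\rho)$. Otherwise it follows from (6), which gives
$$e^{2\ell_e\sqrt{c_e}}=\frac{(\sqrt{c_e}+p(\ell_e))(\sqrt{c_e}-p(0))}{(\sqrt{c_e}-p(\ell_e))(\sqrt{c_e}+p(0))}.$$

So $\operatorname{td}(F/\mathcal C)=2n$, and $(\bar J,\bar\rho|_{\mathcal V})$ is a generic point of $\mathcal A$. In particular, the densities at the two ends of an edge differ, so the second alternative always holds. Thus $F\subset F_0$, and the velocities are algebraically independent over $\mathcal C(\bar J,\bar\rho|_{\mathcal V})$. This proves (b), and also
$$\operatorname{td}(F_0/\mathcal C)=2n.$$

### B.3. Three preparatory facts

**Lemma B.1.**

*(a) No eigenvalue is the value of a quadratic form over $\mathcal C$ at $(\sqrt{c_e},\sqrt{c_{e'}})$. In particular, no $c_e$ is an eigenvalue.*

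*(b) If $\mu\notin\{c_e\}$, the signs of the $\kappa_e$ can be chosen so that all $P_v\ne0$.*

*(c) Let $\lambda_1,\dots,\lambda_r$ be algebraically independent over $F_0$. Every $\mu\notin\{0\}\cup\{c_e\}$ that is algebraic over $\mathcal C(c,\lambda_1,\dots,\lambda_r)$ is regular.*

*Proof.* (a) Suppose a quadratic form $H$ gives an eigenvalue. The product
$$\prod_\pm\mathcal D\big(H(\sqrt{c_e},\pm\sqrt{c_{e'}}),\nu\big)$$
is real analytic in $\nu\in[0,\infty)^n$. By (G) it vanishes identically. At $\nu=0$ it equals $\mathcal D(0,0)^2$, which is nonzero.

(b) Suppose first that $\mu$ is algebraic over $\mathcal C(\nu,\bar J)$. By (V3), no interior $P_v$ vanishes. At an exterior vertex, $P_v(\kappa_e)-P_v(-\kappa_e)=2\kappa_e\ne0$, so one sign works. Distinct exterior vertices have distinct edges, so these choices are independent.

Otherwise no exterior $P_v$ vanishes, by (12). By (V3) and Proposition 4.2(b), at most one interior vertex has $P_v=0$ for some choice of signs. Apply (V2) to that vertex.

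(c) Each interior density is transcendental over $\mathcal C(\nu,\bar J,\mu)$. With (V3), this gives the conditions at interior vertices.

Let $e$ have an exterior end. A unit flux along an undirected path to another exterior vertex shows that the coordinate $\bar J_e$ is nonconstant on $\mathcal A$. So $\bar J_e\notin\mathcal C$. The numbers $c$ are algebraically independent over $\mathcal C(\bar J)$. Hence $\bar J_e=\nu_e/4-c_e/\nu_e$ is transcendental over $\mathcal C(c)$, and so is $\nu_e$. It remains transcendental over $\mathcal C(c,\lambda_1,\dots,\lambda_r)$, so (12) does not vanish. ∎

### B.4. The eigenvalues

Let $\lambda_1,\dots,\lambda_N$ be distinct eigenvalues, and put $\lambda_0=0$. For $j\geq1$ choose signs as in Lemma B.1(b). Write
$$\kappa_{ej}=\sqrt{c_e-\lambda_j},\qquad y_{ej}=\ell_e\kappa_{ej},\qquad X_{ej}=e^{-y_{ej}}.$$
Let $F_N$ be the algebraic closure of $F_{N-1}(\lambda_N,X(\lambda_N))$, and put
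$$W_N=\mathcal C+\operatorname{span}_{\mathbb Q}\{y_{ej}:e\in\mathcal E,\ 0\le j\le N\}.$$
We prove the following by induction on $N$, for all such tuples.

**$(H_N)$** The numbers $\lambda_1,\dots,\lambda_N$ are algebraically independent over $F_0$, and $\operatorname{td}(F_N/\mathcal C)=(N+2)n$.

We have proved $(H_0)$. Under $(H_N)$, the numbers $c_e-\lambda_j$ are distinct primes of a polynomial ring. So $1$ and the $\kappa_{ej}$ are linearly independent over $\mathcal C$. Applying (14), with rank at least $n$, gives
$$\operatorname{td}\big(F_N(y,e^y)/F_N\big)\ge r\quad\text{if }y_1,\dots,y_r\text{ are }\mathbb Q\text{-independent modulo }W_N.\tag{19}$$

Assume $(H_{N-1})$. If $\lambda_N\notin F_{N-1}$, the $y_{eN}$ are independent modulo $W_{N-1}$. Then (19) and the secular equation give $\operatorname{td}(F_N/F_{N-1})=n$, which proves $(H_N)$.

It remains to exclude $\lambda_N\in F_{N-1}$. Suppose this holds. Call a rational matrix $Q$ a *relation* if
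$$\sum_e\sum_{j=0}^NQ_{ej}\,y_{ej}\in\mathcal C.$$
Let $r$ be the dimension of the space of last columns $(Q_{eN})_e$ of relations. By (19), $X(\lambda_N)$ has transcendence degree at least $n-r$ over $F_{N-1}$. It is a zero of $\Delta_{\lambda_N}\ne0$, so $r\ge1$.

Consequently $\lambda_N$ is algebraic over $L=\mathcal C(c,\lambda_1,\dots,\lambda_{N-1})$. Otherwise $1$ and the $\kappa_{eN}$ would be linearly independent over $\overline L$, which contains $W_{N-1}$. By Lemma B.1, $\lambda_N$ is regular.

*The case $r=1$.* The point $X(\lambda_N)$ is then a generic zero of the irreducible polynomial $\Delta_{\lambda_N}$ over $F_{N-1}$. Exponentiating a relation shows that $\Delta_{\lambda_N}$ divides a binomial. Its Newton polytope is therefore a segment. This contradicts its restrictions to the axes in Lemma 4.1(a).

*The case $r\ge2$: reduction to two edges.* Extend the derivations $\partial_e=\partial/\partial c_e$ from $L$ to $\overline L$. Differentiating a relation gives
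$$\ell_e\sum_j\frac{Q_{ej}}{\kappa_{ej}}=\Lambda(Q)\,\partial_e\lambda_N,\qquad\Lambda(Q)=\sum_{e'}\frac{Q_{e'N}\,\ell_{e'}}{\kappa_{e'N}}.\tag{20}$$
Take relations $Q,Q'$ with independent last columns. After exchanging them if necessary, there is $\tau\in\mathbb C$ such that $Q''=Q-\tau Q'$ satisfies $\Lambda(Q'')=0$. Then $\sum_jQ''_{ej}/\kappa_{ej}=0$ for every $e$.

The functions $c\mapsto(c-\lambda_j)^{-1/2}$ are linearly independent. So a nonzero row $e$ of $Q''$ makes $c_e$ algebraic over $\mathbb Q(\tau,\lambda_1,\dots,\lambda_N)$. Hence $Q''$ has at most two nonzero rows, and at most one if $\tau$ is rational. In the latter case $\Lambda(Q'')=0$ forces the last column of $Q''$ to vanish, contrary to our choice.

So $\tau\notin\mathbb Q$, and both $Q$ and $Q'$ are supported on two rows, say $1$ and $2$. Solving the two relations gives
$$y_{1N},\,y_{2N}\in\mathcal C+\operatorname{span}_{\mathbb Q}\{y_{1j},y_{2j}:j<N\}.\tag{21}$$

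*Reduction to one index $j$.* Put $d=c_1-c_2$ and $u_j=\kappa_{1j}+\kappa_{2j}$, so that $d/u_j=\kappa_{1j}-\kappa_{2j}$. The numbers $d,u_0,\dots,u_{N-1}$ are algebraically independent over $\mathcal C$, because the field they generate contains $c_1,c_2,\lambda_1,\dots,\lambda_{N-1}$.

By (21), both $u_N$ and $d/u_N$ are $\mathcal C$-linear combinations of $1$, $u_j$ and $d/u_j$ with $j<N$. Their product is a unit of the Laurent ring in $d,u_0,\dots,u_{N-1}$, so each is a monomial. Therefore
$$u_N=\beta u_j\quad\text{or}\quad u_N=\beta d/u_j$$
for one $j<N$ and some $\beta\in\mathcal C^*$. Comparing with (21), we see that $(y_{1N},y_{2N})$ is an invertible rational linear image of $(y_{1j},y_{2j})$.

*The contradiction.* If $j=0$, then $\lambda_N=c_1-\kappa_{1N}^2$ contradicts Lemma B.1(a).

If $j\ge1$, then $\lambda_N$ is algebraic over $\mathcal C(c_1,c_2,\lambda_j)$. For $e\ge3$ we get $\partial_e\lambda_N=0$, and $c_e$ is transcendental over $\mathbb Q(\lambda_1,\dots,\lambda_N)$. By (20), every relation has zero rows for $e\ge3$. By (19), the numbers $X_{3N},\dots,X_{nN}$ are algebraically independent over $F_{N-1}$.

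By $(H_1)$, the point $X(\lambda_j)$ is a generic zero of $\Delta_{\lambda_j}$. This polynomial is irreducible and involves $X_3$, so $X_{1j}$ and $X_{2j}$ are algebraically independent over $F_0(\lambda_j)$. By the invertible relation above, the same is true of $X_{1N}$ and $X_{2N}$, and both lie in $F_{N-1}$.

All $n$ coordinates of $X(\lambda_N)$ are thus algebraically independent over $\overline{F_0(\lambda_j)}$. But this field contains the coefficients of $\Delta_{\lambda_N}$, which vanishes at $X(\lambda_N)$. This contradiction completes the induction and proves (c).

The first assertion of (d) follows from $(H_1)$. For the second, take $\lambda_1=\lambda$. The numbers $\ell_e\sqrt{c_e-k\lambda}$ with $k\ge2$ lie in $F_1$. They are independent modulo $W_1$, because the $c_e-k\lambda$ with $k\ge0$ are distinct primes of $\mathcal C[c,\lambda]$. By (19), their exponentials are algebraically independent over $F_1$. ∎
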